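# On the formulation group and the mixed symmetry-breaking constraints for circle packing in a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two theorems of Costa, Hansen and Liberti on packing $n$ equal circles in a square. The first says that the formulation group is $C_2\times S_n$. We prove it for every $n\neq 2$ by recovering the rows and columns of the array of coordinates from the constraints. For $n=2$, with constraints compared as functions, the group is dihedral of order 8, so the exception is necessary. The second theorem says that the mixed symmetry-breaking constraints, which replace some ordering constraints on abscissae by ordering constraints on ordinates, preserve an optimum. We prove it for every $n$ and every block length by labelling the circles greedily, from the last to the first.

*Keywords:* circle packing, formulation group, symmetry-breaking constraints, narrowing

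## 1. Introduction

Packing equal circles is a standard test for global optimization methods [1], and its many symmetries are one source of difficulty. This paper concerns the following version.

> Packing Equal Circles in a Square (PECS). For a positive integer $n$, find the largest $r$ such that the unit square contains $n$ discs of radius $r$ with pairwise disjoint interiors.

Costa, Hansen and Liberti [2] base their treatment of PECS on two theorems. Their Theorem 1 identifies the formulation group as $C_2\times S_n$. Their Theorem 2 states that certain *mixed* Symmetry-Breaking Constraints (SBCs) can be adjoined to the formulation without changing its optimal value. We give simpler proofs of both.

### 1.1. Existing approaches

Formulation groups of nonlinear programs, and their computation from expression graphs, are developed in [3]. The kissing number problem is studied from this viewpoint in [4], and quadratically constrained programs in [5]. The circle packing group was determined in [6] and the mixed SBCs were proposed in [7]; the article [2] extends both papers. Later work on circle packing with SBCs includes an analysis of convex relaxations [8] and a computational study of distance constraints [9]. We know of no simpler proofs of the two theorems than those in [2].

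A general method for generating compatible SBCs is due to Liberti and Ostrowski [10] and to Salvagnin [11]; see also [12]. One requires a variable to be extremal in its orbit, passes to its stabilizer, and repeats. The greedy choice in Sect. 3.2 is an instance of their idea. Our observation is that it yields the mixed SBCs when the labels are processed in decreasing order.

### 1.2. The statements: two corrections

Two points in [2] need correction, whatever proof is used.

First, Theorem 1 of [2] carries no restriction on $n$. When constraints are compared as functions, it is false for $n=2$. We determine the group for every $n$, including this one.

Second, Sect. 3.2 of [2] defines the mixed SBCs in words, by replacing some constraints with others, and then gives a formula for the resulting problem. The formula contains a union which, read literally, restores the replaced constraints whenever there are at least two of them. Theorem 2 of [2] is false under that reading. We prove it for the mixed SBCs as defined in words.

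### 1.3. Contents and contributions

Sect. 2 fixes the formulation and defines its group. Sect. 3 contains the two proofs, which are our main contribution. They are independent of each other and use no lemma or cited result. Sect. 4 compares them with the original proofs and discusses the corrections.

## 2. The PECS formulation

Let $(x_i,y_i)$ be the centre of circle $i$, and arrange the coordinate variables in the array

$$
M=\begin{pmatrix}x_1&x_2&\cdots&x_n\\ y_1&y_2&\cdots&y_n\end{pmatrix}.
$$

The formulation studied in [2] is

$$\max\ r \tag{1}$$

$$\forall\, i<j\le n\qquad g_{ij}:=(x_i-x_j)^2+(y_i-y_j)^2-4r^2\ \ge\ 0 \tag{2}$$

$$\forall\text{ entries } u \text{ of } M\qquad u-r\ge 0,\quad 1-r-u\ge 0 \tag{3}$$

$$r\ge 0. \tag{4}$$

Its feasible region is nonempty and compact, so global optima exist.

A permutation of the $2n+1$ variables acts on polynomials by substitution. The *formulation group* $G_{\mathrm{PECS}}$ consists of the permutations that fix the objective function and permute the constraint functions, that is, the left-hand sides in (2)–(4); see [3] and [5, Def. 4].

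Equality of functions here means equality of polynomials. Comparing them only on the feasible region gives the same group, because that region has nonempty interior: take distinct centres in the open square and a small $r>0$.

## 3. Finding and breaking PECS symmetry

The constraints determine which entries of $M$ share a row and which share a column. This is enough to find the group.

**Theorem 1.** *For every $n\ne2$, the group $G_{\mathrm{PECS}}$ consists of the maps that fix $r$ and permute the rows and the columns of $M$. Hence $G_{\mathrm{PECS}}\cong C_2\times S_n$. For $n=2$, it is dihedral of order 8.*

*Proof.* Permuting the rows and the columns of $M$ preserves (1)–(4), and these maps form a copy of $C_2\times S_n$.

Conversely, let $\pi\in G_{\mathrm{PECS}}$. It fixes the objective $r$, so it permutes the entries of $M$. This settles $n=1$. It also permutes the $g_{ij}$, which are the only constraints of degree two. For $n\ge3$ and distinct entries $u,v$ of $M$:

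- **(R)** $u,v$ share a row if and only if the monomial $uv$ occurs in some $g_{ij}$. Indeed, the cross terms of $g_{ij}$ are $-2x_ix_j$ and $-2y_iy_j$.
- **(C)** $u,v$ share a column if and only if more than one $g_{ij}$ involves both. Indeed, $g_{ij}$ involves exactly the entries in columns $i$ and $j$, so the count is $n-1$ for entries in the same column and $1$ otherwise.

Since $\pi$ permutes the $g_{ij}$, each criterion holds for $u,v$ exactly when it holds for $\pi(u),\pi(v)$. Thus $\pi$ maps rows onto rows and columns onto columns. An entry is determined by its row and its column, so $\pi$ lies in the above copy of $C_2\times S_n$.

For $n=2$, (R) still holds, so $\pi$ maps rows onto rows. All eight such permutations preserve (1)–(4). They are the symmetries of a square whose diagonals are $\{x_1,x_2\}$ and $\{y_1,y_2\}$. □

### 3.1. Narrowings

Let $Q$ be obtained by adjoining constraints to PECS. It is a *narrowing* of PECS if some global optimum of PECS is feasible in $Q$. In that case the optimal values agree, and every global optimum of $Q$ is a global optimum of PECS.

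Relabelling the circles affects neither feasibility nor the radius. For example, labelling from left to right shows that the *strong* SBCs

$$\forall\, k\in\{2,\dots,n\}\qquad x_{k-1}\le x_k \tag{5}$$

give a narrowing.

### 3.2. Mixed SBCs

Fix an integer block length $L\ge1$; the range considered in [2] is $L\le\lfloor n/2\rfloor$. The mixed SBCs arise from (5) by substituting $y_{(i-1)L+1}\le y_{iL+1}$ for $x_{iL}\le x_{iL+1}$, for all $1\le i\le\lceil n/L\rceil-1$. The indices $k=iL+1$ are exactly those $k\in\{2,\dots,n\}$ for which $L$ divides $k-1$. The mixed SBCs therefore consist of one inequality for each $k\in\{2,\dots,n\}$:

$$
\begin{cases}
y_{k-L}\le y_k & \text{if } L \text{ divides } k-1,\\
x_{k-1}\le x_k & \text{otherwise.}
\end{cases}
\tag{6}
$$

**Theorem 2.** *For all integers $n,L\ge1$, the circles of any feasible solution of PECS can be relabelled so that (6) holds. In particular, adjoining (6) to PECS gives a narrowing.*

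*Proof.* Erase the labels and assign them again in the order $k=n,n-1,\dots,1$. Among the circles still unlabelled, give label $k$ to one with largest ordinate if $L$ divides $k-1$, and to one with largest abscissa otherwise.

The inequality for $k$ in (6) compares circle $k$, in the coordinate just maximized, with a circle of smaller label. That circle was still available when circle $k$ was chosen, so the inequality holds. Applying this relabelling to a global optimum proves the last assertion. □

## 4. Why the proofs are simpler, and why the corrections are needed

### 4.1. The formulation group

The proof in [2] starts from five claims about individual permutations. It builds a direct product from the exchange of axes and the adjacent transpositions, and then argues that every symmetry factors into these generators. Two of the claims, like our criterion (R), rest on the cross terms of the distance constraints.

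The count in (C) recognizes all columns at once. No generators, subgroup products or factorizations are then needed. The count also explains the exception, since $n-1=1$ precisely when $n=2$. For $n\ge3$ the number of rows plays no role, so the same proof gives $S_d\times S_n$ for the analogous formulation with $n$ balls in a $d$-dimensional cube.

For $n=2$, the transposition $(x_1\ x_2)$ fixes $g_{12}$ without moving $y_1$ or $y_2$, contrary to Claim 5 in the original proof. Its action on two-circle optima already appears in [5, Sect. 2.2].

The computation reported in [2] gives $C_2\times S_2$ in this case. A method that compares expression graphs can miss algebraic identities and return a subgroup $H\le G_{\mathrm{PECS}}$. Theorem 1 also determines every such $H$ that contains the row and column permutations. For $n\ne2$, it equals $C_2\times S_n$. For $n=2$, the subgroup $C_2\times S_2$ has index two in $G_{\mathrm{PECS}}$, so $H=C_2\times S_2$ exactly when the method misses $(x_1\ x_2)$.

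### 4.2. The mixed SBCs

The proof in [2] first sorts the circles by abscissa and then repairs the ordinates by exchanging blocks of $L$ labels. It uses a proposition on a single exchange, a lemma on the group generated by the exchanges, and a decomposition of the violated constraints into maximal runs. When $L$ does not divide $n$, the last block is shorter and its exchange refers to labels beyond $n$.

The greedy labelling never has to repair a constraint. It needs no group theory, and no separate treatment of ties or of a short last block. The decreasing order is what makes it work: each label is the larger index of at most one inequality in (6), although it may be the smaller index of two.

It remains to discuss the formula mentioned in Sect. 1.2. In [2] the reformulation is written as

$$\mathrm{PECS}\cup\bigcup_i(\mathscr A_i\cup\mathscr C_i),$$

where $\mathscr A_i$ is (5) with one inequality removed and $\mathscr C_i$ contains its replacement. Any two different sets $\mathscr A_i$ together contain all of (5). The formula that expresses the replacement, and hence (6), is

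$$\mathrm{PECS}\cup\Big(\bigcap_i\mathscr A_i\Big)\cup\Big(\bigcup_i\mathscr C_i\Big).$$

The literal formula need not give a narrowing. For $n=4$ and $L=1$ it makes both $x$ and $y$ nondecreasing. Then (2) implies

$$2r\le (x_k-x_{k-1})+(y_k-y_{k-1})\qquad (k=2,3,4).$$

Summing and using (3) gives $6r\le2(1-2r)$, so $r\le1/5$. But four circles of radius $1/4$ fit in the unit square.

## 5. Conclusion

The formulation group of PECS is $C_2\times S_n$ for $n\ne2$ because every symmetry must preserve the rows and columns of the coordinate array. The mixed SBCs (6) give a narrowing for all $n$ and $L$ because each inequality can be enforced when its larger label is assigned.
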